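# On multilinear principal component analysis of Gaussian tensors from as few as two observations

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Multilinear principal component analysis is meant for small samples, yet its training error can be zero when it misses a large share of the variance of new data. We show that thin borders, added to an enlarged Kronecker subspace, close this gap for centred Gaussian tensors with any covariance. Let the tensors have size $p_1\times\cdots\times p_d$. For every $n\geq2$, ranks $r_1,\ldots,r_d$ and $\epsilon\in(0,1]$, we construct from $n$ observations a linear subspace whose expected squared test error is at most $1+\epsilon$ times the expected training error of globally optimal multilinear principal component analysis. Its dimension is at most $\prod_j(Cr_j)+\sum_jp_j\lfloor Cr_j/n\rfloor$, where $C$ depends only on $d/\epsilon$. For fixed order and nonredundant ranks, this dimension is optimal among all learned subspaces, up to constant factors in the ranks and in the total. No noise model, eigenvalue gap or separability is assumed. We also show that row and column bases computed from two Gaussian matrices, of size $O(k/\epsilon)$, reconstruct a new matrix with at most $1+\epsilon$ times the expected squared error of its own best rank-$k$ approximation. Bases computed from one matrix cannot do so. The upper bounds rest on a dimension-free inequality for the singular vectors of a complex Gaussian matrix.

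*Some key words:* Dimension reduction; Finite-sample theory; Image reconstruction; Minimax lower bound; Principal component analysis; Tensor.

## 1. INTRODUCTION

Multilinear principal component analysis compresses a collection of tensors by projecting each mode onto a common basis (Ye, 2005; Lu et al., 2008). Its attraction is that few observations seem to suffice. Hung et al. (2012) learned a $24\times24$ basis from 100 face images, and its error on new faces was less than a sixth of that of conventional principal component analysis. Their theory assumes a signal in white noise and lets the sample size grow with the image size fixed. It leaves open the question raised by their experiment: when does a fit to a small training set carry over to new data?

Later work allows large dimensions by restricting the covariance. Zhang & Xia (2018), Xia et al. (2022), Chen & Fan (2023) and Lebeau et al. (2024) study a low-rank signal in independent or weakly dependent noise, and recovery depends on signal strength. Franks et al. (2021) and Zhen & Zwiernik (2025) work with very few observations, but assume a separable covariance or a separable signal. Reiß & Wahl (2020) bound the reconstruction error of conventional principal component analysis, whose fitted components cannot outnumber the observations.

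We consider Gaussian tensors with no restriction on the covariance. The fitted subspace can then fail badly. For example, one highly variable column of an image can be fitted exactly by $n$ basis vectors, which may be useless for the next image. Our main finding is that this is essentially the only kind of failure. For images fitted at ranks $(r,r)$, it suffices to enlarge the ranks by a constant factor and to store in full $O(r/n)$ linear combinations of the rows and of the columns. These combinations can be found from the same $n$ images, even when $n=2$. The expected test error is then within a factor $1+\epsilon$ of the expected training error. We prove this for tensors of every order, and show that borders of this order of width are necessary. To our knowledge, no earlier result bounds test error by training error for an arbitrary covariance when the sample size is below the ranks.

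The closest mathematical precedents lie outside statistics. Flanders (1962) showed that if $Z$ has maximal rank in a linear space of matrices, then every member of the space maps the kernel of $Z$ into the range of $Z$; see also Derksen & Makam (2018). This is the zero-error case of our Theorem 1. The noncommutative Khintchine inequalities (Lust-Piquard & Pisier, 1991; Pisier & Ricard, 2017) split a Gaussian matrix into a row part and a column part, using the true covariance. Our contribution concerns what can be learned from the sample. The proof uses Gaussian integration by parts, as in Stein (1981) and Haagerup & Thorbjørnsen (2005), together with subharmonicity, which also plays a role in Pisier & Ricard (2017).

We write $\|\cdot\|$ for the Frobenius norm and $M^*$ for the conjugate transpose of $M$. The orthogonal projections onto the column space of $M$ and onto its complement are $P_M$ and $Q_M$. The squared singular values are $t_1(M)\geq t_2(M)\geq\cdots$, continued by zeros, and $e_k(M)=\sum_{l>k}t_l(M)$ is the squared error of the best rank-$k$ approximation. The mode-$j$ unfolding of a $p_1\times\cdots\times p_d$ tensor $X$ is the $p_j\times q_j$ matrix $X_{(j)}$, where $q_j=\prod_{l\neq j}p_l$. Inequalities between Hermitian matrices refer to the positive semidefinite order.

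## 2. BORDERED MULTILINEAR PRINCIPAL COMPONENT ANALYSIS

### 2·1. *Statistical model*

Let $X_1,\ldots,X_n$ and $Y$ be independent copies of a real tensor $X$ of order $d\geq2$. The following is our only model assumption.

*Condition* 1. The vector $\mathrm{vec}(X)$ is normal with mean zero and an arbitrary, possibly singular, covariance matrix $\Sigma$.

The test error of a linear subspace $L$ is $R(L)=E_Y\{\mathrm{dist}^2(Y,L)\}$. For matrices $A_j$ with $p_j$ rows, let $K(A)=\mathrm{span}(A_1)\otimes\cdots\otimes\mathrm{span}(A_d)$. At ranks $r=(r_1,\ldots,r_d)$, the expected training error of multilinear principal component analysis and its population counterpart are

$$
T_n(r)=E\Big[\min_A\frac1n\sum_{i=1}^n\mathrm{dist}^2\{X_i,K(A)\}\Big],\qquad T_\infty(r)=\min_AR\{K(A)\}.
$$

Both minima are global, over $\mathrm{rank}(A_j)\leq r_j$. We also use

$$
\tau_{jn}(k)=E\{e_k(n^{-1/2}[X_{1(j)},\ldots,X_{n(j)}])\}.
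$$

This is the expected sum of the sample eigenvalues discarded in mode $j$ by the higher-order singular value decomposition (De Lathauwer et al., 2000) or, when $d=2$, by the two-directional method of Zhang & Zhou (2005).

DEFINITION 1. *Let $A_j$ be $p_j\times a_j$ and $B_j$ be $q_j\times b_j$. The bordered subspace with core sizes $a_j$ and border widths $b_j$ is*

$$
L(A,B)=K(A)+\sum_{j=1}^d\{Y:\ Y_{(j)}=FB_j^{\mathrm T}\text{ for some }F\}.
$$

Its dimension is at most $\prod_ja_j+\sum_jp_jb_j$. When $d=2$, it consists of the matrices $A_1UA_2^{\mathrm T}+F_1B_1^{\mathrm T}+B_2F_2^{\mathrm T}$.

*Remark* 1. An unknown mean costs one observation. From $n+1$ normal observations, orthonormal contrasts give $n$ centred copies that are independent of the sample mean $\bar X$. If $L$ is learned from these, reconstruction in $\bar X+L$ has expected squared error $\{1+1/(n+1)\}E\{R(L)\}$.

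### 2·2. *Statistical properties*

The training error is a more demanding benchmark than the population optimum. It is also a natural one for bordered subspaces.

PROPOSITION 1. *Let $X$ have any distribution with finite second moments.* (a) *Both $T_n(r)$ and $\tau_{jn}(k)$ are nondecreasing in $n$, and $\tau_{jn}(r_j)\leq T_n(r)\leq T_\infty(r)$.* (b) *If $d=2$, every bordered subspace satisfies*

$$
R(L)\geq T_n(a_1+b_2+nb_1,\ a_2+b_1+nb_2).
$$

Our estimator pairs the observations into complex tensors. Left singular vectors give the core, and right singular vectors locate the borders.

*Algorithm* 1. Given $n\geq2$ and nonnegative integers $N_j$ and $b_j$, put $m=\lfloor n/2\rfloor$ and $W_l=(X_{2l-1}+\mathrm iX_{2l})/\surd2$ for $l=1,\ldots,m$. Carry out Steps 1–3 for each mode $j$.

*Step* 1. Form $Z_j=m^{-1/2}[W_{1(j)},\ldots,W_{m(j)}]$. Let $U_j$ and $V_j$ hold its leading $\min\{N_j,\mathrm{rank}(Z_j)\}$ left and right singular vectors.

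*Step* 2. Let $A_j$ be a basis for the real span of the columns of $\mathrm{Re}\,U_j$ and $\mathrm{Im}\,U_j$.

*Step* 3. Cut $V_j$ into consecutive blocks $V_{j1},\ldots,V_{jm}$ of $q_j$ rows. Let $\Gamma_j$ hold the leading $\min(b_j,q_j)$ eigenvectors of $H_j=m^{-1}\sum_l\mathrm{Re}(V_{jl}V_{jl}^*)$.

*Step* 4. Let $\Pi_j$ be the projection on $\mathbb R^{q_j}$ that acts as $P_{A_l}$ in each mode $l<j$ and as the identity in each mode $l>j$. Return $\hat L=L(A,B)$ with $B_j=\Pi_j\Gamma_j$.

The core sizes are at most $2N_j$. The matrix $H_j$ measures leverage: it is large in directions where the training data are being interpolated. Since $\mathrm{tr}(H_j)\leq N_j/m$, there are few such directions. The next result reduces the error to contributions from single modes.

PROPOSITION 2. *Let $L$ be obtained by Step* 4 *from arbitrary $A_j$ and $\Gamma_j$, and let $\mathrm{span}(A_j')\supseteq\mathrm{span}(A_j)$. For every tensor $Y$,*

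$$
\mathrm{dist}^2(Y,L)\leq\mathrm{dist}^2\{Y,K(A')\}+\sum_{j=1}^d\|(P_{A_j'}-P_{A_j})Y_{(j)}Q_{\Gamma_j}\|^2.\tag{1}
$$

*In particular, $\mathrm{dist}^2(Y,L)\leq\sum_j\|Q_{A_j}Y_{(j)}Q_{\Gamma_j}\|^2$.*

### 2·3. *Connections with other dimension reduction methods*

Without borders, Definition 1 gives the Kronecker subspace of Hung et al. (2012). The real part of $Z_jZ_j^*$ is the mode-$j$ sample covariance of the first $2m$ observations, so Steps 1–2 are a complex version of the two-directional method. Algorithm 1 uses only spectral decompositions and has no local optima to escape.

Additive row and column terms are not new as a model. They appear in the bilinear probabilistic analysis of Zhao et al. (2012) and in the two-way factor model of Yuan et al. (2023). Here they correct for a small sample. They can be necessary even when $X$ lies exactly in a Kronecker subspace, and they disappear once $n$ is large relative to the ranks.

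### 2·4. *Selection of dimensionality*

Choosing the dimensions by a threshold gives an observable, conservative estimate of the test error.

PROPOSITION 3. *Assume Condition* 1 *and $n\geq2$. Fix $\delta>0$ and $\eta\in(0,1)$. In Algorithm* 1, *let $N_j$ be the number of $l$ with $t_l(Z_j)>\delta$, and let $b_j=\lfloor N_j/(m\eta)\rfloor$. Then*

$$
E\{R(\hat L)\}\leq\frac1{1-\eta}\,E\sum_{j=1}^d\{e_{N_j}(Z_j)+\delta N_j\}.
$$

Thus each retained component is charged the threshold itself, and no noise variance need be estimated. Section 3 treats dimensions fixed in advance.

## 3. FINITE-SAMPLE PROPERTIES FOR BORDERED SUBSPACES

### 3·1. *Preliminary*

Let $\xi_1,\ldots,\xi_h$ be independent standard complex normal variables, so that $|\xi_l|^2$ is standard exponential and the phase of $\xi_l$ is independent and uniform. For fixed complex $p\times q$ matrices $M_l$, call $\sum_l\xi_lM_l$ a complex Gaussian matrix. Under Condition 1, each $Z_j$ has this form.

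LEMMA 1. *Let $Z=M_0+\sum_{l=1}^h\xi_lM_l$ and $\Delta=c_0+\sum_{l=1}^hc_l|\xi_l|^2$, where $c_0>0$ and $c_l\geq0$. Let $U(\Delta)$ and $V(\Delta)$ hold the left and right singular vectors of $Z$ whose squared singular values exceed $\Delta$. Then*

$$
E\sum_{l=1}^h\|Q_{U(\Delta)}M_lQ_{V(\Delta)}\|^2\leq E\sum_i\min\{t_i(Z),\Delta\}.\tag{2}
$$

Equality holds for a centred scalar and a constant threshold. Allowing $\Delta$ to depend on the same variables as $Z$ lets us pass from a threshold to a fixed number of components.

THEOREM 1. *Let $Z$ be any complex Gaussian matrix and $Z'$ an independent copy. Let $U$ and $V$ hold the leading $\min\{N,\mathrm{rank}(Z)\}$ left and right singular vectors of $Z$. For integers $k\geq0$ and $N\geq3k$,*

$$
E\|Q_UZ'Q_V\|^2\leq\frac{N+1}{N+1-3k}\,E\{e_k(Z)\}.\tag{3}
$$

The factor resembles the oversampling factor for randomized low-rank approximation (Halko et al., 2011). That analysis concerns a fixed matrix multiplied by a matrix of independent normal variables. In (3), the entries may have any covariance.

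### 3·2. *Test error*

We begin with an explicit bound for Algorithm 1.

THEOREM 2. *Assume Condition* 1 *and $n\geq2$. If the integers $k_j\geq0$ satisfy $3k_j\leq N_j<m(b_j+1)$, then*

$$
E\{R(\hat L)\}\leq\sum_{j=1}^d\frac{N_j+1}{N_j+1-3k_j}\;\frac{m(b_j+1)}{m(b_j+1)-N_j}\;\tau_{jn}(k_j).\tag{4}
$$

For $\eta\in(0,1)$, the choice

$$
N_j=\lfloor3k_j/\eta\rfloor,\qquad b_j=\lfloor N_j/(m\eta)\rfloor\tag{5}
$$

makes each fraction in (4) at most $(1-\eta)^{-1}$. With $k_j=r_j$, the expected test error is therefore at most $d(1-\eta)^{-2}T_n(r)$. Combining several runs removes the factor $d$ and gives our main result. For positive real $r_j$, write

$$
D_n(r)=\prod_{j=1}^dr_j+\sum_{j=1}^dp_j\lfloor r_j/n\rfloor.
$$

THEOREM 3. *For $\epsilon\in(0,1]$ there is an integer $C$, depending only on $d/\epsilon$, with the following property. For all $n\geq2$ and all positive integer ranks $r$, one can compute from $X_1,\ldots,X_n$ a bordered subspace $\hat L$ with core sizes at most $Cr_j$ and border widths at most $\lfloor Cr_j/n\rfloor$ such that, for every law satisfying Condition* 1,

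$$
\dim(\hat L)\leq D_n(Cr),\qquad E\{R(\hat L)\}\leq(1+\epsilon)T_n(r)\leq(1+\epsilon)T_\infty(r).
$$

*The construction uses $O(d/\epsilon)$ runs of Steps* 1–4. *For $n\geq8d/\epsilon$, one can take $C=O\{(d/\epsilon)^4\}$.*

For smaller $n$, the proof gives $\log C=O\{(d/\epsilon)\log(d/\epsilon)\}$. When $d=2$ and both ranks equal $s$, Proposition 1(b) supplies a converse for each covariance separately:

$$
T_n(3Cs,3Cs)\leq E\{R(\hat L)\}\leq(1+\epsilon)T_n(s,s).
$$

This identifies what the sample explained variance, used by Hung et al. (2012) to select dimensions, measures in a small sample. In expectation, and up to constant factors in the ranks, it measures how well a bordered subspace will reconstruct new data.

At the smallest sample size, the learned bases compete with bases fitted separately to each new image.

COROLLARY 1. *Assume Condition* 1 *with $d=2$, and let $N\geq6k$. Let $U$ and $V$ be as in Theorem* 1 *for the matrix $X_1+\mathrm iX_2$. Let $A$ and $B$ be bases for the real spans of the real and imaginary parts of $U$ and of $V$, respectively. Then $A$ and $B$ have at most $2N$ columns, and the reconstruction $\hat Y=P_AY+Q_AYP_B$ satisfies*

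$$
E\|Y-\hat Y\|^2\leq\frac{N+1}{N+1-6k}\,E\{e_k(Y)\}.
$$

The reconstruction is linear in $Y$ and stores at most $2N(p_1+p_2)$ numbers. For $N$ proportional to $k$, this is the order of storage used by the rank-$k$ singular value decomposition of $Y$ itself.

Normality can be weakened at the price of a constant factor.

PROPOSITION 4. *Let $X=G+X_0$, where $G$ is centred normal and $X_0$ is independent of $G$, centred and square integrable. Suppose that $\mathrm{cov}\{\mathrm{vec}(G)\}\geq\omega\,\mathrm{cov}\{\mathrm{vec}(X)\}$ for some $\omega\in(0,1]$. Then Theorem* 2 *holds with the first fraction in* (4) *replaced by*

$$
\frac1\omega\Big\{1+\frac{6k_j}{\omega(N_j+1-3k_j)}\Big\}.
$$

### 3·3. *Optimality*

Call the ranks nonredundant if $1\leq r_j\leq\min(p_j,\,n\prod_{l\neq j}r_l)$ for all $j$. A rank above this bound can be lowered to it without changing $T_n(r)$, because the $n$ fitted cores have only $n\prod_{l\neq j}r_l$ fibres in mode $j$.

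THEOREM 4. *Let $r$ be nonredundant, and put*

$$
D_0=\max\Big\{\prod_jr_j,\ \max_jp_j\lfloor r_j/(2n)\rfloor\Big\}\geq\frac{D_n(r/2)}{d+1}.
$$

*Consider any rule, possibly randomized, that maps $n$ observations to a linear subspace $\hat L$ of dimension at most $D$. There is a nonzero law satisfying Condition* 1 *for which*

$$
T_n(r)=T_\infty(r)=0,\qquad E\{R(\hat L)\}\geq\tfrac12(1-D/D_0)\,E\|X\|^2.
$$

Dimension $D_n(r/2)/(d+1)$ is thus necessary to come within any finite factor of even the population optimum, uniformly in $\Sigma$. Dimension $D_n(Cr)$ is sufficient to come within $1+\epsilon$ of the training error. The lower bound applies to all subspaces, whether or not they have tensor structure.

The sample size in Corollary 1 is also minimal.

PROPOSITION 5. *Let $d=2$ and $\min(p_1,p_2)>2a$ for an integer $a\geq1$. For any rule that maps one observation to matrices $A$ and $B$ with at most $a$ columns, the ratio $E\|Q_AYQ_B\|^2/E\{e_1(Y)\}$ is unbounded over laws satisfying Condition* 1.

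## 4. AN EXAMPLE

Let $k\geq8$ be even, $n=k$ and $p_1=p_2=p=k^2+k$. Give $X$ independent $N(0,k^{-2})$ entries in its upper left $k\times k$ block and in the last $k^2$ positions of its last column, with zeros elsewhere. The block and the column each carry half of the variance. Everything below is unchanged if the rows and columns are rotated by unknown orthogonal matrices.

The covariance has $2k^2$ equal nonzero eigenvalues. The $k$ components fitted by conventional principal component analysis therefore explain a proportion $1/(2k)$ of the variance of a new image. Multilinear principal component analysis at ranks $(2k,k+1)$ explains all of the training variance. On a new image it explains a proportion of at most $1/2+1/k$, since $2k$ basis vectors capture at most a proportion $2/k$ of the variance of the last column.

Here $\tau_{1n}(2k)=\tau_{2n}(k+1)=0$. By Theorem 2, Algorithm 1 with $(N_1,N_2)=(6k,3k+3)$ and $(b_1,b_2)=(12,6)$ has zero test error almost surely. Its core lies in the span of the training columns and rows, so its dimension is at most $2k(k+1)+18p=20p$. This is of the same order as the rank of $\Sigma$, in an ambient space of dimension $p^2$.

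Our constants have not been optimized. They are too large to be informative for $64\times64$ faces at ranks $(24,24)$, and we make no empirical claim about that dataset.

## APPENDIX

### *Technical details*

*Proof of Proposition* 1. The criterion for $n$ observations is the average of its $n$ leave-one-out versions. The minimum of an average is at least the average of the minima, so $T_n\geq T_{n-1}$. The same argument applies to $\tau_{jn}(k)$, which is the expected minimum of $n^{-1}\sum_i\|Q_AX_{i(j)}\|^2$ over $\mathrm{rank}(A)\leq k$. The remaining claims in (a) follow from $\mathrm{dist}\{X,K(A)\}\geq\|Q_{A_j}X_{(j)}\|$ and from evaluating the sample criterion at the population minimizer.

For (b), fix $L$ and project $n$ independent observations onto it. The columns of these projections span a space of dimension at most $a_1+b_2+nb_1$, and their rows span one of dimension at most $a_2+b_1+nb_2$. The training error at these ranks is thus at most the average squared distance to $L$. Take expectations. □

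*Proof of Proposition* 2. The residual of $Y$ from $K(A)$ is the sum over $j$ of the tensors with mode-$j$ unfoldings $Q_{A_j}Y_{(j)}\Pi_j$. These are the projections of $Y$ onto mutually orthogonal subspaces. Put $\Theta_j=\Pi_j-P_{B_j}$. This is the projection onto $\mathrm{span}(\Pi_j)\cap\mathrm{span}(\Gamma_j)^\perp$. Since the tensor with unfolding $Q_{A_j}Y_{(j)}P_{B_j}$ belongs to $L$,

$$
\mathrm{dist}^2(Y,L)\leq\sum_j\|Q_{A_j}Y_{(j)}\Theta_j\|^2=\sum_j\|Q_{A_j'}Y_{(j)}\Theta_j\|^2+\sum_j\|(P_{A_j'}-P_{A_j})Y_{(j)}\Theta_j\|^2.
$$

Define $\Pi_j'$ from $A'$ as in Step 4. As $\Theta_j\leq\Pi_j'$, the first sum on the right is at most $\mathrm{dist}^2\{Y,K(A')\}$. In the second sum use $\Theta_j\leq Q_{\Gamma_j}$. This proves (1), and $A_j'=I$ gives the last claim. □

*Proof of Lemma* 1. Introduce an extra coordinate $\xi_0$ and write $Z=\sum_{l=0}^h\xi_lM_l$, so that the lemma concerns $\xi_0=1$. For a smooth real function $f$, put $g(t)=tf(t)$ and

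$$
\phi_l(\xi)=\mathrm{tr}\{f(Z^*Z)Z^*M_l\}\qquad(l=0,\ldots,h).
$$

With $t_i=t_i(Z)$, we have

$$
\sum_{l=0}^h\xi_l\phi_l(\xi)=\sum_ig(t_i).\tag{A1}
$$

Let $u_1,\ldots,u_p$ and $v_1,\ldots,v_q$ be complete orthonormal systems of singular vectors. The Wirtinger derivative of $\phi_l$ is

$$
\frac{\partial\phi_l}{\partial\bar\xi_l}=\sum_{i=1}^p\sum_{j=1}^q\frac{g(t_i)-g(t_j)}{t_i-t_j}\,|u_i^*M_lv_j|^2,\tag{A2}
$$

where the quotient means $g'(t_i)$ when $t_i=t_j$. To see this, first take $g(t)=t^a$ with an integer $a\geq1$. Differentiation replaces one factor $Z^*$ at a time by $M_l^*$ and gives

$$
\sum_{c=0}^{a-1}\mathrm{tr}\{(Z^*Z)^cM_l^*(ZZ^*)^{a-1-c}M_l\},
$$

which is (A2). For general $f$, approximate $f$ and $f'$ uniformly on a bounded interval by a polynomial and its derivative. The matrix functions then converge with their first derivatives, since the derivative of $S\mapsto f(S)$ on Hermitian matrices has norm at most $\sup|f'|$ with respect to the Frobenius norm. In particular, (A2) is nonnegative whenever $g$ is nondecreasing.

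Fix $\gamma>0$. Choose a smooth, concave, nondecreasing $\psi$ with $\psi(t)=t$ on $[0,1]$ and $\psi\leq1+\gamma$. Write $\phi_l(\xi;\delta)$ for the function associated with $g_\delta(t)=\delta\psi(t/\delta)$. Here $0\leq f\leq1$, so $|\phi_l|\leq\|Z\|\|M_l\|$ and all terms in (A1) are integrable. The quotients in (A2) equal one when $t_i,t_j\leq\delta$. Hence

$$
\frac{\partial\phi_l(\xi;\delta)}{\partial\bar\xi_l}\geq\|Q_{U(\delta)}M_lQ_{V(\delta)}\|^2.\tag{A3}
$$

Moreover, $g_{\delta'}-g_\delta$ is nondecreasing for $\delta'>\delta$, by concavity of $\psi$. By (A2), the left side of (A3) is therefore nondecreasing in $\delta$.

Fix $l$ and all coordinates other than $\xi_l$. Let $\Lambda(u,\delta)$ and $\lambda(u,\delta)$ be the averages of $\xi_l\phi_l(\xi;\delta)$ and $\partial\phi_l(\xi;\delta)/\partial\bar\xi_l$ over the circle $|\xi_l|^2=u$. Green's formula $\oint\phi\,dz=2\mathrm i\iint(\partial\phi/\partial\bar z)\,dx\,dy$ gives

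$$
\Lambda(u,\delta)=\int_0^u\lambda(v,\delta)\,dv.\tag{A4}
$$

Thus $\Lambda$ is real, nonnegative and nondecreasing in $\delta$.

Suppose that $l\geq1$. On the circle $|\xi_l|^2=u$, the threshold $\Delta$ takes a constant value $\delta(u)$, with $\delta'(u)=c_l\geq0$. Consequently

$$
\frac d{du}\Lambda\{u,\delta(u)\}\geq\lambda\{u,\delta(u)\}.
$$

Integrate from zero, multiply by $e^{-u}$ and integrate again. Tonelli's theorem yields

$$
\int_0^\infty\Lambda\{u,\delta(u)\}e^{-u}\,du\geq\int_0^\infty\lambda\{u,\delta(u)\}e^{-u}\,du.
$$

Averaging over the other coordinates and using (A3), we obtain

$$
E\{\xi_l\phi_l(\xi;\Delta)\}\geq E\|Q_{U(\Delta)}M_lQ_{V(\Delta)}\|^2.\tag{A5}
$$

It remains to treat $l=0$. Put $\zeta=(\xi_1,\ldots,\xi_h)$. Multiplying $\zeta$ by $e^{-\mathrm i\theta}$ changes neither its law nor $\Delta$, and

$$
\phi_0(1,e^{-\mathrm i\theta}\zeta;\Delta)=e^{\mathrm i\theta}\phi_0(e^{\mathrm i\theta},\zeta;\Delta).
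$$

By (A4), the average of the right side over $\theta$ is nonnegative. Hence $E\{\phi_0(1,\zeta;\Delta)\}\geq0$. Add this to the inequalities (A5) and use (A1). Since $g_\Delta(t)\leq(1+\gamma)\min(t,\Delta)$, letting $\gamma\to0$ proves (2). □

*Proof of Theorem* 1. Put $T=E\{e_k(Z)\}$. The right side of (2) is at most $T+kE(\Delta)$. Fix $\delta>3T/(N+1-3k)$. We apply Lemma 1 twice.

First take $\Delta=\delta$, and let $\nu$ be the number of $t_i(Z)$ exceeding $\delta$. Since $\delta\nu\leq\sum_i\min\{t_i(Z),\delta\}$,

$$
E\Big\{\sum_l\|Q_{U(\delta)}M_lQ_{V(\delta)}\|^2+2\delta\nu\Big\}\leq3(T+k\delta)<\delta(N+1).
$$

Some realization therefore supplies deterministic matrices $U_0$ and $V_0$, each with $\nu_0$ columns, such that

$$
\sum_l\|Q_{U_0}M_lQ_{V_0}\|^2<\delta(N+1-2\nu_0).\tag{A6}
$$

In particular, $2\nu_0\leq N$. For every value of $Z$, the matrix $Z-Q_{U_0}ZQ_{V_0}$ has rank at most $2\nu_0$. Thus

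$$
t_{N+1}(Z)\leq\frac{e_{2\nu_0}(Z)}{N+1-2\nu_0}\leq\frac{\|Q_{U_0}ZQ_{V_0}\|^2}{N+1-2\nu_0}.\tag{A7}
$$

The last expression is a nonnegative Hermitian form in $\xi$, with mean less than $\delta$ by (A6). After a unitary change of the variables $\xi_l$, and the corresponding change of the $M_l$, it equals $\sum_lc_l|\xi_l|^2$. Add a constant $c_0>0$ to obtain a threshold $\Delta$ with mean $\delta$.

By (A7), at most $N$ squared singular values exceed $\Delta$. Hence $U(\Delta)$ and $V(\Delta)$ lie in the spans of $U$ and $V$. The second application of Lemma 1 gives

$$
E\|Q_UZ'Q_V\|^2=E\sum_l\|Q_UM_lQ_V\|^2\leq T+k\delta.
$$

Let $\delta$ decrease to $3T/(N+1-3k)$. □

*Proof of Theorem* 2 *and Proposition* 3. Fix $j$ and condition on the sample. Let $Z_j'$ be an independent copy of $Z_j$, and let $E'$ denote expectation over $Z_j'$ and $Y$. Put $S=E'(Y_{(j)}^{\mathrm T}Q_{A_j}Y_{(j)})$, a real positive semidefinite matrix. We have $Q_{A_j}\leq Q_{U_j}$. The blocks of $Z_j'$ are independent and centred, so $E'(Z_j'^*Q_{A_j}Z_j')=m^{-1}I_m\otimes S$. Therefore

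$$
E'\|Q_{U_j}Z_j'Q_{V_j}\|^2\geq E'\|Q_{A_j}Z_j'Q_{V_j}\|^2=\mathrm{tr}\{S(I-H_j)\}.
$$

Now $0\leq H_j\leq I$ and $\mathrm{tr}(H_j)\leq N_j/m$. All eigenvalues of $H_j$ after the first $b_j$ are thus at most $N_j/\{m(b_j+1)\}$, and

$$
E'\|Q_{U_j}Z_j'Q_{V_j}\|^2\geq\Big\{1-\frac{N_j}{m(b_j+1)}\Big\}E'\|Q_{A_j}Y_{(j)}Q_{\Gamma_j}\|^2.\tag{A8}
$$

For any real projection $Q$, we have $\|QZ_j\|^2=(2m)^{-1}\sum_{i\leq2m}\|QX_{i(j)}\|^2$. It follows that $E\{e_k(Z_j)\}\leq\tau_{j,2m}(k)\leq\tau_{jn}(k)$. Theorem 1, (A8) and Proposition 2 now give (4).

Inequality (A8) remains valid when $N_j$ and $b_j$ depend on the sample. Using Lemma 1 with $\Delta=\delta$ in place of Theorem 1 proves Proposition 3. □

*Proof of Theorem* 3. Put $T=T_n(r)$, $\eta=\epsilon/(12d)$ and $J=\lceil3d/\epsilon\rceil$. Under the choice (5), the preceding proof shows that

$$
E\|Q_{A_j}Y_{(j)}Q_{\Gamma_j}\|^2\leq(1-\eta)^{-2}\tau_{jn}(k_j).\tag{A9}
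$$

For the analysis only, take a second independent sample $Y_1,\ldots,Y_n$, and let $\tilde A$ minimize its training error at ranks $r$. Let $L$ be obtained by Step 4 from any $A_j$ and $\Gamma_j$ that depend only on the first sample. Apply (1) to each $Y_i$ with $A_j'=[A_j,\tilde A_j]$, and average. This gives

$$
E\{R(L)\}\leq T+\sum_jw_j,\qquad w_j=E\Big\{\frac1n\sum_i\|(P_{A_j'}-P_{A_j})Y_{i(j)}Q_{\Gamma_j}\|^2\Big\}.\tag{A10}
$$

We first give a construction for all $n\geq2$. Let $L(k)$ be the output of Algorithm 1 under (5), where $k_j\geq r_j$. The matrix with blocks $Y_{i(j)}-Q_{A_j'}Y_{i(j)}Q_{\Gamma_j}$, placed side by side, has rank at most $2N_j+r_j+nb_j$. Since $n\leq3m$ and $\eta\leq1/24$, this is at most

$$
(6/\eta+1+9/\eta^2)k_j\leq\beta k_j,\qquad\beta=\lceil10/\eta^2\rceil.
$$

Consequently $E(n^{-1}\sum_i\|Q_{A_j'}Y_{i(j)}Q_{\Gamma_j}\|^2)\geq\tau_{jn}(\beta k_j)$. Subtracting this from (A9) gives

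$$
w_j\leq(1-\eta)^{-2}\tau_{jn}(k_j)-\tau_{jn}(\beta k_j)\leq6\eta T+\tau_{jn}(k_j)-\tau_{jn}(\beta k_j).
$$

Define $\hat L=\sum_{s=0}^{J-1}L(\beta^sr)$, using the same singular value decompositions in all runs. Its test error is at most the average of those of its summands. The differences telescope, so

$$
E\{R(\hat L)\}\leq T(1+6d\eta+d/J)\leq(1+\epsilon)T.
$$

The cores are nested, so $\hat L$ is a bordered subspace with core sizes at most $\beta^Jr_j$. Its border widths are integers not exceeding $\sum_s9\beta^sr_j/(n\eta^2)\leq2\beta^Jr_j/n$. Thus $C=2\beta^J$ suffices.

Now suppose that $n\geq8d/\epsilon$, which implies $n\geq2(J+1)$. Form $J+1$ disjoint batches of size $2m'$, where $m'=\lfloor n/(2J+2)\rfloor\geq n/(4J+4)$. Start with empty $A_j^{(0)}$ and $\Gamma_j^{(0)}$. In round $s$, apply Steps 1–3 in mode $j$ to the matrices

$$
Q_{A_j^{(s-1)}}X_{i(j)}Q_{\Gamma_j^{(s-1)}}
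$$

from batch $s$, using (5) with $k_j=r_j$ and $m=m'$. Append the resulting directions to obtain $A_j^{(s)}$ and $\Gamma_j^{(s)}$, and let $L_s$ be the subspace formed from them by Step 4.

The quantities $v_{js}=E\|Q_{A_j^{(s)}}Y_{(j)}Q_{\Gamma_j^{(s)}}\|^2$ are nonincreasing in $s$, and $v_{j1}\leq2T$ by (A9). Let $F_{js}$ be the matrix with blocks $n^{-1/2}Q_{A_j^{(s)}}Y_{i(j)}Q_{\Gamma_j^{(s)}}$, placed side by side. Given the first $s$ batches, the matrices used in the next round are independent copies of a centred normal matrix. Applying (A9) conditionally, and then Proposition 1(a), gives

$$
(1-\eta)^2v_{j,s+1}\leq E\{e_{r_j}(F_{js})\}.
$$

The projection $P_{A_j'}-P_{A_j}$ in (A10) has rank at most $r_j$. For $L=L_s$, therefore,

$$
w_j\leq E\{\|F_{js}\|^2-e_{r_j}(F_{js})\}\leq v_{js}-(1-\eta)^2v_{j,s+1}\leq v_{js}-v_{j,s+1}+4\eta T.
$$

Taking $\hat L=\sum_{s=1}^JL_s$ and telescoping gives $E\{R(\hat L)\}\leq T(1+2d/J+4d\eta)\leq(1+\epsilon)T$. The cores are again nested. The core sizes are at most $6Jr_j/\eta$, and the border widths are at most $12J(J+1)r_j/(n\eta^2)$. Hence $C=O\{(d/\epsilon)^4\}$ suffices. □

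*Proof of Corollary* 1. Let $Z=(X_1+\mathrm iX_2)/\surd2$. Approximating its real and imaginary parts separately shows that $e_{2k}(Z)\leq\{e_k(X_1)+e_k(X_2)\}/2$. Also $Y-\hat Y=Q_AYQ_B$. Since $Q_A$ and $Q_B$ are real, with $Q_A\leq Q_U$ and $Q_B\leq Q_V$,

$$
E\|Q_AYQ_B\|^2=E\|Q_AZ'Q_B\|^2\leq E\|Q_UZ'Q_V\|^2.
$$

Apply Theorem 1 with $2k$ in place of $k$. □

*Proof of Proposition* 4. Drop the index $j$, and write $Z=Z_G+Z_0$ for the normal and remaining parts. For fixed projections $Q$ and $Q'$, the covariance assumption gives

$$
E\|QZ_GQ'\|^2+E\|QZ_0Q'\|^2=E\|QZQ'\|^2\leq\omega^{-1}E\|QZ_GQ'\|^2.\tag{A11}
$$

Follow the proof of Theorem 1, applying Lemma 1 conditionally with $M_0=Z_0$ and then averaging. The first application gives (A6) as before. Bound the right side of (A7) by

$$
\frac{2\|Q_{U_0}Z_GQ_{V_0}\|^2+2\|Q_{U_0}Z_0Q_{V_0}\|^2}{N+1-2\nu_0}.
$$

By (A6) and (A11), its mean is less than $2\delta/\omega$. Add a positive constant to make the mean equal to $2\delta/\omega$. Given $Z_0$, the result is an admissible threshold after a unitary change of variables. Lemma 1 and (A11) now give $E\|Q_UZ'Q_V\|^2\leq\omega^{-1}(T+2k\delta/\omega)$. Let $\delta$ decrease to $3T/(N+1-3k)$. The rest of the proof of Theorem 2 does not use normality. □

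*Proof of Theorem* 4. If $D_0=\prod_jr_j$, let $X$ be standard normal on a fixed Kronecker subspace with ranks $r$. Every subspace of dimension at most $D$ has test error at least $D_0-D$, whereas $E\|X\|^2=D_0$.

Otherwise $D_0=p_jb$ for some $j$, with $b=\lfloor r_j/(2n)\rfloor\geq1$. In particular, $2n\leq p_j$. Choose $b$ mode-$j$ fibres whose other indices lie in $\prod_{l\neq j}\{1,\ldots,r_l\}$; nonredundancy makes this possible. Draw independent uniformly distributed $2n$-dimensional subspaces $S_1,\ldots,S_b$ of $\mathbb R^{p_j}$. Given these, let the chosen fibres be independent with laws $N(0,P_{S_c})$, and set all other fibres to zero. Each such law is supported on a Kronecker subspace with ranks at most $r$, and $E\|X\|^2=2nb$.

The $n$ observations of fibre $c$ span an $n$-dimensional subspace $O_c$ almost surely. By orthogonal invariance, given the data, $S_c$ is uniform among the $2n$-dimensional subspaces containing $O_c$. Thus

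$$
E(P_{S_c}\mid\text{data})=P_{O_c}+\frac n{p_j-n}Q_{O_c}\geq\frac n{p_j}I.
$$

The posterior mean of $\Sigma$ therefore dominates $n/p_j$ times a projection of rank $p_jb$. The posterior mean of $R(\hat L)$ is at least

$$
\frac n{p_j}(p_jb-D)=\tfrac12(1-D/D_0)\,2nb.
$$

Averaging shows that some fixed choice of $S_1,\ldots,S_b$ has at least this risk. □

*Proof of Proposition* 5. Put $p=\min(p_1,p_2)$. Under law $0$, let the $p$ diagonal entries be independent standard normal and the other entries zero. Under law $j\in\{1,\ldots,p\}$, increase the variance of the $j$th diagonal entry to $v>1$. Then $0<E_j\{e_1(Y)\}\leq p-1$, and the density of law $j$ relative to law $0$ is at least $v^{-1/2}$. Hence

$$
E_j\|Q_AYQ_B\|^2\geq vE_j\{(Q_A)_{jj}(Q_B)_{jj}\}\geq v^{1/2}E_0\{(Q_A)_{jj}(Q_B)_{jj}\}.
$$

Since $(Q_A)_{jj}(Q_B)_{jj}\geq1-(P_A)_{jj}-(P_B)_{jj}$, the average over $j$ is at least $v^{1/2}(1-2a/p)$. Let $v\to\infty$. □
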